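# Local Constrained Bayesian Optimization with Two Evaluations per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Constrained Bayesian Optimization (LCBO) is analyzed with batches that grow like $dk^2$, but is run with as few as two evaluations per iteration. We ask whether the batch has to grow at all, and prove that it does not. With one evaluation at the iterate and one chosen by the acquisition function, the squared Karush–Kuhn–Tucker (KKT) residual after $n$ evaluations is $\tilde O(n^{-2/5})$ for the Matérn-5/2 kernel and $O(n^{-2/3+\epsilon})$ for the RBF kernel, with constants polynomial in the dimension. The known rate for growing batches is $n^{-1/6}$. On polytopes, a second choice of step sizes and penalties gives the almost sure rates $n^{-3/5+o(1)}$ and $n^{-1+\epsilon}$. We show that no algorithm improves the exponents $3/5$ and $1$.

## 1 Introduction

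Local Bayesian optimization (BO) fits a Gaussian process (GP), samples points that reduce uncertainty about the gradient at the current iterate, and takes a gradient step. Jing, Fan, Ng and Hu (2026) extended this scheme to black-box equality constraints through a quadratic penalty. Their algorithm, LCBO, has a KKT residual bound that is polynomial in the dimension $d$.

That bound credits iteration $k$ only with the data collected in iteration $k$. It therefore does not tend to zero for any fixed batch size. Yet their two largest real-world benchmarks use two evaluations per step, and their ablation finds small fixed batches more efficient than growing ones. They treat this as a practical departure from the theory.

Is it a departure, or does fixed-batch LCBO converge at least as fast? There are two obstacles. Old data help only if the iterate moves slowly, while inaccurate gradients could keep it moving. In addition, LCBO inserts the posterior mean of the constraints into a diverging penalty, which amplifies every revision of that mean. We control both effects. Our contributions are as follows.

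- We prove a deterministic inequality that bounds the posterior variances along any trajectory by its squared step lengths.
- We deduce that fixed-batch LCBO converges with constants polynomial in $d$. The rate is faster than batch-by-batch bounds can give under any batch schedule.
- We show that fixed-batch LCBO asymptotically attains the best exponent available to any algorithm.

The table lists the exponent $\chi$ in the rate $n^{-\chi}$.

| Result | Batch | Matérn-5/2 | RBF | Constants |
|---|---|---|---|---|
| Jing et al. (2026) | $k+dk^2$ | $1/6$ | $1/6$ | polynomial in $d$ |
| Corollary 5.5, their schedule | 2 | $3/8-\epsilon$ | $1/2$ | polynomial in $d$ |
| Corollary 5.5, tuned schedule | 2 | $2/5$ | $2/3-\epsilon$ | polynomial in $d$ |
| Theorem 5.7 | 2 | $3/5-o(1)$ | $1-\epsilon$ | instance-dependent |
| Theorem 5.8 (lower bound) | any | $3/5$ | $1$ | |

Formally, we consider
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad c(x)=0,$$
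where $\mathcal X\subset\mathbb R^d$ is compact and convex and $c=(c_1,\dots,c_m)$. One evaluation returns all $m+1$ values at a point, each with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The unconstrained case $m=0$ is allowed.

## 2 Related Work

**Local Bayesian optimization.** The gradient-variance acquisition comes from GIBO (Müller et al., 2021). Wu et al. (2023) proved the unconstrained rate $\tilde O(n^{-1/3})$ with growing batches. They suggested that batch growth, perhaps implicit in a line search, is needed by any local BO routine. Fan et al. (2024) analyzed a variant that minimizes a confidence bound.

For a fixed objective in a reproducing kernel Hilbert space, von Rohr et al. (2026) obtain the stationarity rate $\tilde O(n^{-1/2})$ for the RBF kernel in fixed dimension. Under a gradient-dominance assumption they obtain local regret $\tilde O(n^{-1})$. They also use growing batches, and note that their bounds miss the benefit of earlier observations. Shu et al. (2023) reuse past queries, but their guarantee requires a uniform contraction of the gradient uncertainty.

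**Zeroth-order and penalty methods.** Higher smoothness has been exploited in noisy optimization since Polyak and Tsybakov (1990). For unconstrained nonconvex functions of Hölder smoothness $\nu$, Akhavan et al. (2024) prove the worst-case rate $n^{-(\nu-1)/(2\nu-1)}$. Our use of the regularity condition follows Alacaoglu and Wright (2024) and Jing et al. (2026).

**Borrowed techniques.** The log-determinant potential is that of Srinivas et al. (2010). Martingale analyses of GP-based sequential design appear in Bect et al. (2019). Charging estimation error to squared step lengths is the principle behind recursive variance reduction (Fang et al., 2018). The proof of Theorem 5.7 uses a Łojasiewicz-type inequality, obtained by a Bulinskaya-type argument (see Azaïs and Wschebor, 2009).

## 3 Preliminaries

### 3.1 Gaussian Process Fundamentals

Write the kernel as $\langle\phi(x),\phi(x')\rangle$, with $\phi$ taking values in a Hilbert space $\mathcal H$. Let $\mathcal D_k$ be the data after iteration $k$, let $\mathcal F_k$ be the information available then, and let $\mu_k^f,\mu_k^c$ be the posterior means. The posterior covariance of each function is $\langle\phi(x),\Sigma_k\phi(x')\rangle$, where
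$$\Sigma_k=\Big(I+\sigma^{-2}\sum_{z\in\mathcal D_k}\phi(z)\otimes\phi(z)\Big)^{-1}.$$
Since $0\preceq\Sigma_k\preceq\Sigma_{k-1}\preceq I$, the formulas
$$\|u\|_k^2=\langle u,\Sigma_ku\rangle,\qquad [u]_k^2=\|u\|_{k-1}^2-\|u\|_k^2$$
define seminorms on $\mathcal H$.

### 3.2 Notations and Definitions

Let $N_{\mathcal X}(x)$ be the normal cone and $\nabla c$ the $m\times d$ Jacobian. We use the residuals of Jing et al.,
$$r_s(x,\lambda)=\operatorname{dist}^2\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big),\qquad r_f(x)=\|c(x)\|^2.$$
Along the iterates, put $s_k=\|x_{k+1}-x_k\|$ and
$$e_k=\|\phi(x_k)\|_{k-1}^2,\qquad v_k=\sum_{i=1}^d\|\partial_i\phi(x_k)\|_{k-1}^2,\qquad w_k=[\phi(x_k)]_k^2.$$
Thus $e_k$ and $v_k$ are the variances of the value and the gradient on arrival at $x_k$, and $w_k$ is the part of $e_k$ removed by batch $k$.

## 4 The Algorithm

We study LCBO with constant batch sizes $n_1,n_2\ge1$ and the schedule
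$$\eta_k=\eta_1k^{-a},\qquad \rho_k=\rho_1k^{b},\qquad 0<b\le\tfrac12,\quad b<a<1.$$
The constants $\eta_1,\rho_1>0$ are arbitrary.

> **Algorithm 1 (LCBO with fixed batches).** Start from $x_1\in\mathcal X$. For $k=1,2,\dots$:
> 1. Choose $n_2$ points of a search region $\mathcal U_k$ that, when added to $\mathcal D_{k-1}$, minimize the trace of the posterior gradient covariance at $x_k$.
> 2. Evaluate at these points, and $n_1$ times at $x_k$. Add the results to $\mathcal D_{k-1}$ to form $\mathcal D_k$.
> 3. With $\hat Q_k=\mu_k^f+\frac{\rho_k}2\|\mu_k^c\|^2$, set $x_{k+1}=P_{\mathcal X}\big(x_k-\eta_k\nabla\hat Q_k(x_k)\big)$.

After $K$ iterations it has used $n=(n_1+n_2)K$ evaluations. We pair the iterates with the computable multipliers $\lambda_1=0$ and $\lambda_{k+1}=\rho_k\mu_k^c(x_{k+1})$.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Prior).** The functions $f,c_1,\dots,c_m$ are independent centered GPs on $\mathbb R^d$ with a common stationary kernel of unit variance. For some $\nu>2$ and $A\ge1$, with $p=\lceil\nu\rceil-1$, the map $\phi$ is $C^p$ and
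$$\|D^j\phi(x)\|\le A\quad(1\le j\le p),\qquad\|D^p\phi(x)-D^p\phi(x')\|\le A\|x-x'\|^{\nu-p}.$$

Throughout, $\theta=1-1/\nu$. The Matérn kernel of non-integer order $\nu>2$ satisfies the assumption, and the RBF kernel satisfies it for every $\nu>2$. In both cases $A$ is independent of $d$ (Appendix A.4). With a common kernel, step 1 is exactly the max-trace acquisition of Jing et al.

**Assumption 5.2 (Search region).** There is $r_0>0$ such that, for all $k$ and $i$, the set $\mathcal U_k$ contains at least one of the two coordinate segments $x_k\pm[0,r_0]\mathbf e_i$. The minimizer in step 1 exists and is chosen measurably.

A local box around $x_k$ qualifies, as does its intersection with $\mathcal X=[0,1]^d$.

**Regularity.** Since $c$ is random, we treat the regularity condition of Jing et al. as an event. Let $\mathcal R_\gamma$ be the event that every iterate satisfies
$$\operatorname{dist}\big(\nabla c(x_k)^\top c(x_k),-N_{\mathcal X}(x_k)\big)\ge\gamma\|c(x_k)\|.$$
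We never condition on it. For $m=0$ it always holds.

For a horizon $K$ and confidence level $\delta\in(0,1)$, we write $U\lesssim V$ if $U\le C\Lambda^CV$, where
$$\Lambda=d+m+\sigma+\operatorname{diam}\mathcal X+r_0^{-1}+\gamma^{-1}+\eta_1+\eta_1^{-1}+\rho_1+\rho_1^{-1}+\log(2K/\delta).$$
Here $C$ depends only on $\nu$, $A$, $a$, $b$ and the exponent $t$ below.

### 5.2 Main Results

All proofs are in Appendix A. The first result replaces the per-batch error functions of earlier analyses.

**Proposition 5.3.** *Let Assumptions 5.1 and 5.2 hold, and apply steps 1 and 2 along an arbitrary sequence $(x_k)$. For $t\in(0,1]$, put*
$$S_K(t)=1+\sum_{k\le K}k^{(2+1/\nu)t-1}s_k^2 .$$
*Then*
$$\sum_{k\le K}\frac1k\Big(k^{\theta t}v_k+k^te_k+k^{(1+\theta)t}e_kv_k+k^{2t}w_k\Big)+\max_{k\le K}k^{2t-1}e_k\lesssim S_K(t).$$

If $S_K(t)$ stays bounded, then on average $v_k\lesssim k^{-\theta t}$ and $e_k\lesssim k^{-t}$. These are the variances that an optimal fresh batch of size $k^t$ would give.

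To bound $S_K(t)$, we use the fact that LCBO takes an exact projected gradient step on the surrogate $\hat Q_k$, however poor the data. New data change the surrogate only by a martingale increment and a term of order $\rho_kw_k$. Proposition 5.3 charges both back to the step lengths.

**Theorem 5.4.** *Let Assumptions 5.1 and 5.2 hold, and let $t$ satisfy*
$$2b\le t<\nu(a-b),\qquad(2+1/\nu)\,t\le1+a.$$
*There is an event $E$ of probability at least $1-\delta$ such that on $E\cap\mathcal R_\gamma$, for all $K$,*
$$\frac1K\sum_{k\le K}\big(r_s(x_k,\lambda_k)+r_f(x_k)\big)\lesssim K^{-\chi},\qquad\chi=\min\{(2+1/\nu)t-2a,\ \theta t,\ 2b\}.$$

**Corollary 5.5.** *The following exponents are attained with $n_1=n_2=1$.*

1. *For $b=\theta/3$ and $a=b+1/\nu$, one has $\chi=2\theta/3$. This is $2/5$ for the Matérn-5/2 kernel, and arbitrarily close to $2/3$ for the RBF kernel.*
2. *For the schedule $a=1/2$, $b=1/4$ of Jing et al., one has $\chi=1/2$ for the RBF kernel, and any $\chi<3/8$ for the Matérn-5/2 kernel.*

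**Remark 5.6.** Batch-by-batch bounds are at best of order $K^{-1}+K^{-1}\sum_k\mathcal E(N_k)$, where $N_k$ is the batch size and $\mathcal E(N)$ is the least gradient variance attainable from $N$ points. Inequality (8) below shows that $\mathcal E(N)$ is at least of order $N^{-3/5}$ for Matérn-5/2 and $N^{-1}$ for RBF. By Jensen's inequality, such bounds cannot beat $n^{-3/8}$ and $n^{-1/2}$ under any batch schedule. Corollary 5.5(1) beats both, so it also improves on them when $m=0$.

Once the iterates settle down, nearly all past data remain useful.

**Theorem 5.7.** *Let Assumptions 5.1 and 5.2 hold, let $\mathcal X$ be a polytope, and let $\nabla f(0)$ have nonsingular covariance. Take $b=1/2$ and $a=1/2+1/\nu$. Almost surely on $\bigcup_{\gamma>0}\mathcal R_\gamma$,*
$$\frac1K\sum_{k\le K}r_s(x_k,\lambda_k)\le K^{-\theta+o(1)},\qquad\frac1K\sum_{k\le K}r_f(x_k)\le K^{-1+o(1)}.$$

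No convexity or gradient dominance is assumed. The exponent $\theta$ is optimal.

**Theorem 5.8.** *Let $\mathcal X$ be a polytope. Let the kernel be Matérn of order $\nu>2$, or RBF, in which case read $\theta=1$. Consider any algorithm that knows $c$, makes $n$ adaptive noisy evaluations of $f$, and outputs $\hat x\in\mathcal X$. For every $\epsilon>0$,*
$$\mathbb P\Big(\inf_\lambda r_s(\hat x,\lambda)\le c_0\epsilon^2n^{-\theta}\ \text{ and $\hat x$ lies on no face of dimension}\le m\Big)\le\epsilon,$$
*where $c_0>0$ depends only on the kernel's order, its lengthscale and $\sigma$.*

*If $m<d$ and $\mathcal X$ has interior, there is moreover an event of positive probability on which the regularity condition holds throughout $\mathcal X$, and $r_s+r_f$ is bounded away from zero on all the excluded faces.*

On that event, Theorem 5.7 applies to LCBO, and no algorithm achieves a better exponent for $r_s+r_f$.

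## 6 Conclusion

LCBO needs neither growing batches nor a line search. Its own descent slows the iterates enough for the posterior to accumulate an effective batch of polynomial size. Two evaluations per step then give faster dimension-polynomial rates than were known, and asymptotically the optimal exponent.

The results have limits. The degree of the polynomial in $d$ is not optimized and grows with $\nu$. The $o(1)$ in Theorem 5.7 depends on the instance, and we do not know whether the exponent $\theta$ holds with constants polynomial in $d$. We assume a common known kernel and keep all data, as in the algorithm analyzed by Jing et al. The sliding window and gradient normalization of their implementation are not covered.

## A Proofs of the Main Results

### A.1 Properties of the Posterior Covariance

This subsection is deterministic.

**Lemma A.1.** *For any $u_j,\dots,u_l\in\mathcal H$,*
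$$\Big(\sum_{k=j}^l[u_k]_k^2\Big)^{1/2}\le\|u_j\|_{j-1}+\sum_{k=j}^{l-1}\|u_{k+1}-u_k\|_k .$$

*Proof.* Write $u_k=u_j+\sum_{j\le i<k}(u_{i+1}-u_i)$. Apply Minkowski's inequality and the telescoping bound $\sum_{k>i}[u]_k^2\le\|u\|_i^2$. ∎

**Lemma A.2.** *At every iteration, $\sum_i[\partial_i\phi(x_k)]_k^2\gtrsim v_k^{1+1/\theta}$.*

*Proof.* Assume $v_k>0$. Choose $i$ with $u:=\|\partial_i\phi(x_k)\|_{k-1}\ge\sqrt{v_k/d}$, and note that $u\le A$. By symmetry, suppose $\mathcal U_k$ contains $x_k+[0,r_0]\mathbf e_i$.

Fix numbers $\omega_0,\dots,\omega_p$ such that $\psi'(0)=\sum_l\omega_l\psi(l/p)$ for all polynomials $\psi$ of degree at most $p$. For $0<h\le r_0$ and $z_l=x_k+(lh/p)\mathbf e_i$, Taylor's theorem gives
$$\Big\|\partial_i\phi(x_k)-h^{-1}\sum_l\omega_l\phi(z_l)\Big\|\le C_1h^{\nu-1},\qquad C_1=C_1(\nu,A).$$
Take $h=\min\{r_0,(u/2C_1)^{1/(\nu-1)}\}\gtrsim u^{1/(\nu-1)}$. Pairing with $\Sigma_{k-1}\partial_i\phi(x_k)$ yields
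$$u^2\le h^{-1}\sum_l|\omega_l|\,\big|\langle\phi(z_l),\Sigma_{k-1}\partial_i\phi(x_k)\rangle\big|+u^2/2 .$$
So one of these covariances has absolute value $\gtrsim hu^2$. A single observation at that $z_l$ lowers the variance of the $i$-th derivative by at least the squared covariance divided by $1+\sigma^2$. This is $\gtrsim h^2u^4\gtrsim v_k^{1+1/\theta}$.

The batch chosen in step 1 lowers the trace at least as much, and the evaluations at $x_k$ cannot raise it. ∎

**Lemma A.3.** *Let $I\subset\{1,\dots,K\}$ consist of $N$ consecutive indices. If the polygonal path through $(x_k)_{k\in I}$ has length at most $2N^{-1/(2\nu)}$, then $\sum_{k\in I}v_k\lesssim N^{1/\nu}$.*

*Proof.* Put $h=N^{-1/(2\nu)}$ and $\varepsilon=h^{2\nu-2}=N^{-\theta}$. Let $\bar x$ be the first iterate in $I$. Write $\partial_i\phi=\pi_i+\zeta_i$, where $\pi_i$ is the Taylor polynomial of degree $p-1$ at $\bar x$. All $\pi_i$ take values in one subspace $\mathcal P\subset\mathcal H$ of dimension at most $(d+1)^p$.

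Within distance $2h$ of $\bar x$ we have $\|\pi_i\|\lesssim1$, $\|\zeta_i\|\lesssim h^{\nu-1}$ and $\|D\zeta_i\|\lesssim h^{\nu-2}$. Lemma A.1 therefore gives
$$\sum_{k\in I}\sum_i[\zeta_i(x_k)]_k^2\lesssim\varepsilon .$$

Let $M_k$ be the operator on $\mathcal P$ with quadratic form $\|u\|_k^2+\varepsilon\|u\|^2$. Put $\ell_k=\log\det M_{k-1}-\log\det M_k\ge0$. Then
$$\sum_{k\in I}\ell_k\le\dim\mathcal P\cdot\log(1+1/\varepsilon)\lesssim1.$$
Every eigenvalue $\omega$ of $M_{k-1}^{-1/2}M_kM_{k-1}^{-1/2}$ lies in $(0,1]$, so $1-\omega\le-\log\omega\le\ell_k$. Hence
$$[u]_k^2\le\ell_k\big(\|u\|_{k-1}^2+\varepsilon\|u\|^2\big)\qquad(u\in\mathcal P).$$
Apply this to $u=\pi_i(x_k)$, sum over $i$, and use Lemma A.2:
$$v_k^{1+1/\theta}\lesssim\ell_k(v_k+\varepsilon)+\sum_i[\zeta_i(x_k)]_k^2 .$$
Divide by $v_k$ and sum over the indices with $v_k\ge\varepsilon$. The other indices contribute at most $N\varepsilon^{1/\theta}=1$ to $\sum_Iv_k^{1/\theta}$. Thus $\sum_Iv_k^{1/\theta}\lesssim1$, and Hölder's inequality gives $\sum_Iv_k\lesssim N^{1-\theta}$. ∎

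*Proof of Proposition 5.3.* Cut $\{1,\dots,K\}$ into consecutive windows. For a window starting at $j$, put $\tau=j^t$ and $I=\{j,\dots,j+N-1\}$, where $N$ is the least positive integer for which
$$\text{(i) } D_I:=\sum_{k\in I}s_k^2>N^{-1-1/\nu},\qquad\text{or (ii) } N\ge\tau,\qquad\text{or (iii) } j+N-1=K .$$
Then $N\le\min\{j,2\tau\}$. So the indices of $I$, and the start of the next window, lie in $[j,2j]$. In sums over windows, $j$, $\tau$ and $N$ depend on $I$.

*Counting windows.* Put $Z_I=\tau+\tau^{2+1/\nu}D_I$. In case (i), $\tau\le4\tau^{2+1/\nu}D_I$. In case (ii), $\tau/j\le2\sum_{k\in I}1/k$. Case (iii) occurs once, and $\tau/j\le1$. Hence
$$\sum_IZ_I/j\lesssim S_K(t).\tag{1}$$
In cases (i) and (ii) we also have $1/N\le2\tau^{-2}Z_I$.

*Gradients.* If $N\ge2$, minimality of $N$ shows that the first $N-1$ squared steps sum to at most $(N-1)^{-1-1/\nu}$. By Cauchy–Schwarz, the path through $(x_k)_{k\in I}$ has length at most $(N-1)^{-1/(2\nu)}$. So Lemma A.3 applies to every window:
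$$V_I:=\sum_{k\in I}v_k\lesssim\tau^{1/\nu}.$$
With (1), this gives $\sum_I\tau^\theta V_I/j\lesssim S_K(t)$, which is the claim for $v_k$.

*Values.* Let $T_I=\sum_{k\in I}\|\phi(x_{k+1})-\phi(x_k)\|_k$. Bound the last term by $As_k$ and the others by $\sqrt{v_k}\,s_k+As_k^2$. The squared steps other than the last sum to at most $\min\{1,D_I\}\le\sqrt{D_I}$. Hence
$$T_I\le(\sqrt{V_I}+2A)\sqrt{D_I},\qquad T_I^2\lesssim\tau^{-2}Z_I .$$
Put $U_I=(\sqrt{e_j}+T_I)^2$. Lemma A.1 gives $\sum_Iw_k\le U_I$, and the triangle inequality gives $\max_Ie_k\le U_I$.

Suppose another window starts at $j'=j+N$. Let $\bar\phi=N^{-1}\sum_I\phi(x_k)$. Each $x_k$ with $k\in I$ has been evaluated, so $\Sigma_{j'-1}^{-1}\succeq N\sigma^{-2}\bar\phi\otimes\bar\phi$. Testing this on $\Sigma_{j'-1}\bar\phi$ gives $\|\bar\phi\|_{j'-1}^2\le\sigma^2/N$. Therefore
$$e_{j'}\le(\sigma N^{-1/2}+T_I)^2\lesssim\tau^{-2}Z_I .$$
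Since $e_1\le1$, (1) now yields $\sum_I\tau^2U_I/j\lesssim S_K(t)$. This proves the claims for $w_k$ and for the maximum. The remaining two follow from
$$\tau\sum_Ie_k\le2\tau^2U_I,\qquad\tau^{1+\theta}\sum_Ie_kv_k\le\tau^{1+\theta}U_IV_I\lesssim\tau^2U_I.\qquad∎$$

### A.2 Properties of the Posterior Mean

Put $y_k=\mu_{k-1}^c(x_k)$, and $\xi_k^g=\mu_k^g(x_k)-\mu_{k-1}^g(x_k)$ for $g\in\{f,c\}$. The locations of batch $k$ are $\mathcal F_{k-1}$-measurable. So, given $\mathcal F_{k-1}$, the vector $\xi_k=(\xi_k^f,\xi_k^c)$ has law $\mathcal N(0,w_kI_{m+1})$.

**Lemma A.4.** *There are an event $E$ of probability at least $1-\delta$ and a number $1\le B\lesssim1$, both independent of $K$, such that the following hold on $E$ for every $K$ and all indices at most $K$.*

(a) *The functions $f,c,\mu_k^f,\mu_k^c$ and their first two derivatives have norm at most $B$ on $\mathcal X$.*

(b) *For $g\in\{f,c\}$,*
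$$\|g(x_k)-\mu_{k-1}^g(x_k)\|^2\lesssim e_k,\qquad\|\nabla g(x_k)-\nabla\mu_{k-1}^g(x_k)\|^2\lesssim v_k,\qquad\|\xi_k\|^2\lesssim w_k.$$

(c) *For each of the sequences $h_k=(0,y_k)$ and $h_k=(1,\rho_ky_k)$, and all $j\le l$,*
$$\Big|\sum_{k=j}^l\langle h_k,\xi_k\rangle\Big|\lesssim l^{-1}+\Big(\sum_{k=j}^l\|h_k\|^2w_k\Big)^{1/2}.$$

*Proof.* (a) For a scalar component $g$, let $M(g)$ be the maximum over $\mathcal X$ of $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$. This is the supremum of a centered Gaussian process on finitely many copies of $\mathcal X\times\mathbb S^{d-1}\times\mathbb S^{d-1}$. Its variance is at most $A^2$, and its canonical metric is Hölder with exponent $\min\{1,\nu-2\}$.

Dudley's bound and Gaussian concentration (Adler and Taylor, 2007) give $C^2$ sample paths, $\mathbb EM(g)\lesssim1$, and $\log\mathbb Ee^{M(g)}\le\mathbb EM(g)+A^2/2$. By Jensen's inequality,
$$e^{M(\mu_k^g)}\le\mathbb E[e^{M(g)}\mid\mathcal F_k].$$
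The right side is a nonnegative martingale. Apply its maximal inequality, Markov's inequality for $e^{M(g)}$, and a union bound over components. Passing to the vector $c$ costs a factor $\sqrt m$.

(b) Given $\mathcal F_{k-1}$, each coordinate is centered Gaussian with variance at most $e_k$, $v_k$ or $w_k$, respectively. Take a union bound, allowing failure probability a small multiple of $\delta k^{-2}$ at index $k$.

(c) We use the method of mixtures (de la Peña et al., 2004). Let $M=\sum\langle h_k,\xi_k\rangle$ and $V=\sum\|h_k\|^2w_k$. Since $h_k$ is $\mathcal F_{k-1}$-measurable, $\mathbb Ee^{zM-z^2V/2}\le1$ for all real $z$. Integrate over $z\sim\mathcal N(0,l^2)$ and apply Markov's inequality. With probability at least $1-\delta'$,
$$M^2\le(l^{-2}+V)\log\big((1+l^2V)/\delta'^2\big).$$
Take $\delta'$ to be a small multiple of $\delta l^{-3}$ and sum over $j\le l$. By (a), the logarithm is $\lesssim1$. ∎

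### A.3 Technical Lemmas

In this subsection we work on $E\cap\mathcal R_\gamma$. For $k\ge2$, define
$$G_k=s_{k-1}/\eta_{k-1},\qquad q_k=\hat Q_{k-1}(x_k),$$
$$R_k=\hat Q_k(x_k)-q_k=\tfrac12(\rho_k-\rho_{k-1})\|y_k\|^2+\xi_k^f+\rho_k\langle y_k,\xi_k^c\rangle+\tfrac12\rho_k\|\xi_k^c\|^2.$$

**Lemma A.5.** *There is an integer $2\le k_0\lesssim1$ such that, for $k_0\le k\le K$,*
$$q_{k+1}+\tfrac12\eta_kG_{k+1}^2\le q_k+R_k,\tag{2}$$
$$\|y_k\|^2+r_f(x_k)\lesssim k^{-2b}(1+G_k^2)+e_k,\tag{3}$$
$$r_s(x_k,\lambda_k)\lesssim G_k^2+v_k+k^{2b}e_kv_k.\tag{4}$$

*Proof.* On $\mathcal X$, the gradient of $\hat Q_k$ is Lipschitz with constant $L_k=B+2\rho_kB^2$ and has norm at most $L_k$. So $s_k\le\eta_kL_k\lesssim k^{b-a}$. Choose $k_0$ so that $\eta_kL_k\le1$ for $k\ge k_0-1$. The projection satisfies
$$\langle\nabla\hat Q_k(x_k),x_{k+1}-x_k\rangle\le-s_k^2/\eta_k,$$
and smoothness then gives (2).

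Next we show that $v_k$ is small at every late iterate. Put $N=\lfloor k^{(a-b)/2}\rfloor$. The path through $x_{k-N+1},\dots,x_k$ has length $\lesssim1/N$. After enlarging $k_0$, Lemma A.3 applies and gives an index $k'$ in this range with $v_{k'}\lesssim N^{-\theta}$. Since
$$\sqrt{v_k}\le\sqrt{v_{k'}}+A\sqrt d\,\|x_k-x_{k'}\|,$$
we also have $v_k\lesssim N^{-\theta}$.

Write $J=\nabla c(x_k)$ and $\hat J=\nabla\mu_{k-1}^c(x_k)$. By Lemma A.4(b), a further enlargement of $k_0$ ensures $\|J-\hat J\|\le\gamma/2$. Each enlargement preserves $k_0\lesssim1$.

The vector $(x_{k-1}-x_k)/\eta_{k-1}-\nabla\hat Q_{k-1}(x_{k-1})$ lies in $N_{\mathcal X}(x_k)$. Hence
$$\operatorname{dist}\big(\nabla\mu_{k-1}^f(x_k)+\hat J^\top\lambda_k,-N_{\mathcal X}(x_k)\big)\le2G_k.\tag{5}$$
As $\lambda_k=\rho_{k-1}y_k$, the regularity condition and (5) give
$$\gamma\|y_k\|\le\frac{2G_k+B}{\rho_{k-1}}+(B+\gamma)\|c(x_k)-y_k\|+\|J-\hat J\|\,\|y_k\|.$$
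Absorb the last term and use Lemma A.4(b) to obtain (3).

Finally, (5) and Lemma A.4(b) give $r_s(x_k,\lambda_k)\lesssim G_k^2+v_k(1+\|\lambda_k\|^2)$. Inserting (3) and $v_k\le dA^2$ yields (4). ∎

For $0<t\le1$ with $t<\nu(a-b)$, define
$$\beta=(2+1/\nu)t-1-a,\qquad\iota=\min\{a-b-t/\nu,\ 1-a\}>0.$$
With this notation,
$$S_K(t)=1+\eta_1\sum_{k\le K}k^\beta\eta_kG_{k+1}^2.\tag{6}$$

**Lemma A.6.** *For $2k_0\le j\le l\le\min\{2j,K\}$,*
$$\Big|\sum_{k=j}^lR_k\Big|\lesssim j^{-b}+j^{-\beta-\iota}S_K(t).$$

*Proof.* Write $S=S_K(t)$ and $W=\sum_{j/2\le k\le l}w_k$. Proposition 5.3 gives
$$W+\max_{j/2\le k\le l}e_k\lesssim j^{1-2t}S.$$
By (6), some $j_0\in[j/2,j]$ has $G_{j_0}^2\lesssim j^{a-\beta-1}S$.

Let $Y=\max_{j_0\le k\le l}\|y_k\|$, attained at $k_*$. Let $i$ be the last index in $[j_0,k_*]$ with $G_i\le2B$, or $i=j_0$ if there is none. In either case (3) gives
$$\|y_i\|^2\lesssim j^{-2b}(1+j^{a-\beta-1}S)+j^{1-2t}S.\tag{7}$$

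For $i\le k<k_*$ we have $G_{k+1}>2B$. By (2), step $k$ lowers $\hat Q_k$ by at least $G_{k+1}s_k/2\ge Bs_k$, whereas it changes $\mu_k^f$ by at most $Bs_k$. So the penalty term does not increase:
$$\|y_{k+1}\|^2\le\|y_k+\xi_k^c\|^2.$$
Sum these inequalities and apply Lemma A.4(b,c). This gives $Y^2\lesssim\|y_i\|^2+j^{-1}+Y\sqrt W+W$, and therefore $Y^2\lesssim\|y_i\|^2+j^{-1}+W$. Because $2b\le1$, the bound (7) also holds for $Y^2$.

Applying Lemma A.4(b,c) to the definition of $R_k$, we obtain
$$\begin{aligned}\Big|\sum_{k=j}^lR_k\Big|&\lesssim j^bY^2+j^{-1}+(1+j^bY)\sqrt W+j^bW\\&\lesssim j^{-b}+j^b(Y^2+W)\\&\lesssim j^{-b}+\big(j^{a-b-\beta-1}+j^{b+1-2t}\big)S.\end{aligned}$$
Both exponents in parentheses are at most $-\beta-\iota$, since $b+1-2t=-\beta-(a-b-t/\nu)$. ∎

**Lemma A.7.** *If $0<t<\nu(a-b)$ and $\beta\le0$, then $S_K(t)\lesssim1$.*

*Proof.* The condition $\beta\le0$ implies $t<1$. Fix an integer $k_1\ge2k_0$. The terms of $S_K(t)$ with $k<k_1$ sum to at most $k_1^2(\operatorname{diam}\mathcal X)^2$. For the others, (2) gives
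$$\frac12\sum_{k=k_1}^Kk^\beta\eta_kG_{k+1}^2\le\sum_{k=k_1}^Kk^\beta(q_k-q_{k+1})+\sum_{k=k_1}^Kk^\beta R_k.$$
The weights $k^\beta\le1$ are nonincreasing and $q_k\ge-B$. So the first sum on the right is at most $q_{k_1}+B\lesssim k_1$.

Split the second sum into dyadic blocks starting at $k_1$. Abel summation and Lemma A.6 on each block show that it is $\lesssim1+k_1^{-\iota}S_K(t)$. Hence
$$S_K(t)\le P\big(k_1^2+k_1^{-\iota}S_K(t)\big),$$
with $P\lesssim1$ independent of $k_1$. Take $k_1=\max\{2k_0,\lceil(2P)^{1/\iota}\rceil\}$. ∎

### A.4 Proof of Theorem 5.4 and Corollary 5.5

*Proof of Theorem 5.4.* Lemma A.7 gives $S_K(t)\lesssim1$. By (6) and Proposition 5.3, we have $\sum_{2\le k\le K}k^{\alpha-1}z_k\lesssim S_K(t)$ for each of the following pairs.

| $z_k$ | $G_k^2$ | $v_k$ | $e_k$ | $k^{2b}e_kv_k$ | $k^{-2b}$ |
|---|---|---|---|---|---|
| $\alpha$ | $1+\beta-a$ | $\theta t$ | $t$ | $(1+\theta)t-2b$ | $2b$ |

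Each such bound implies $K^{-1}\sum z_k\lesssim K^{-\min\{\alpha,1\}}S_K(t)$. Since $2b\le t$, the smallest exponent is $\chi$. Now apply (3) and (4). By Lemma A.4(a), the indices below $k_0$ contribute $\lesssim1/K$ to the average. ∎

*Proof of Corollary 5.5.* We first verify Assumption 5.1. Take $\phi(x)=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$ in $L^2$ of the spectral law of $\omega$. For unit vectors $u_1,\dots,u_p$,
$$\big\|(D^p\phi(x)-D^p\phi(x'))[u_1,\dots,u_p]\big\|^2\le\mathbb E\big[\|\omega'\|^{2p}\min\{4,\|\omega'\|^2\|x-x'\|^2\}\big],$$
where $\omega'$ is the projection of $\omega$ on the span of $u_1,\dots,u_p,x-x'$.

The spectral law is multivariate Student with $2\nu$ degrees of freedom for the Matérn kernel, and Gaussian for the RBF kernel. In the first case $\mathbb P(\|\omega'\|>T)=O(T^{-2\nu})$ and $p<\nu<p+1$. In the second, all moments are finite. In both, the expectation is $O(\|x-x'\|^{2(\nu-p)})$ uniformly in $d$. The moments of $\omega'$ up to order $2p$ likewise bound $\|D^j\phi\|$.

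For part 1, take $t=2/3$. Then $\beta=0$, and all three terms defining $\chi$ equal $2\theta/3$. For part 2 with the RBF kernel, apply part 1 with $\nu=4$. For the Matérn-5/2 kernel, let $t\uparrow5/8$. ∎

### A.5 Proof of Theorem 5.7

**Lemma A.8.** *Under the hypotheses of Theorem 5.7, there are almost surely a finite set $\mathcal V\subset\mathbb R$ and $C_*<\infty$ such that, for all $x\in\mathcal X$ and all $\lambda$,*
$$\operatorname{dist}(f(x),\mathcal V)\le C_*\big(r_s(x,\lambda)+\|c(x)\|\big).$$

*Proof.* Fix a face $F$, possibly $\mathcal X$ itself, with affine hull $L$. Let $\Pi$ be the orthogonal projection onto the directions of $L$. On $L\times\mathbb S^m$ define
$$\Psi(x,\ell)=\Big(\Pi\big(\ell_0\nabla f(x)+\textstyle\sum_{i\ge1}\ell_i\nabla c_i(x)\big),\ c(x)\Big).$$
This is a $C^1$ map between spaces of the same dimension $\bar d=\dim L+m$. By stationarity, values and gradients at a point are independent. So $\Psi(x,\ell)$ has the same nondegenerate Gaussian law at every point.

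On a bounded neighborhood of $F\times\mathbb S^m$, Fubini's theorem and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\varepsilon^{-\bar d}\operatorname{vol}\{\|\Psi\|\le\varepsilon\}<\infty\quad\text{a.s.}$$
A zero with singular differential would make this ratio tend to infinity, so there is none. The same argument on the submanifold $\{\ell_0=0\}$, of dimension $\bar d-1$, shows that it contains no zero at all.

Thus $\Psi$ has finitely many zeros in $F\times\mathbb S^m$. By compactness and the inverse function theorem, every point of this set where $\|\Psi\|$ is small enough lies within $O(\|\Psi\|)$ of one of them. Let $\mathcal V$ consist of $0$ and the values $f(x^*)$ at the zeros $(x^*,\ell^*)$, over all faces.

Let $x$ lie in the relative interior of $F$, and let $\ell$ be the normalization of $(1,\lambda)$. Since $\Pi$ annihilates $N_{\mathcal X}(x)$, we have $\|\Psi(x,\ell)\|^2\le r_s(x,\lambda)+r_f(x)$. Also $r_f(x)=O(\|c(x)\|)$ on $\mathcal X$.

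If $\|\Psi(x,\ell)\|$ is not small, the claim holds for large $C_*$. Otherwise, take a nearby zero and put $\lambda^*=(\ell_1^*,\dots,\ell_m^*)/\ell_0^*$. The restriction of $f+\lambda^{*\top}c$ to $L$ is stationary at $x^*$ and equals $f(x^*)$ there. Hence
$$|f(x)-f(x^*)|\le\|\lambda^*\|\,\|c(x)\|+O(\|x-x^*\|^2),$$
which proves the claim. ∎

*Proof of Theorem 5.7.* Since $\delta$ is arbitrary, it suffices to fix a realization in $E\cap\mathcal R_\gamma$ for which Lemma A.8 holds. The factors hidden by $\lesssim$, and also $k_0$, are then $K^{o(1)}$. In particular, Lemma A.5 with $K=k$ and Lemma A.6 with $K=2j$ apply to all large $k$ and $j$.

Call $t\in(0,1)$ *good* if $S_K(t)=K^{o(1)}$. Here $\nu(a-b)=1$, so Lemma A.7 shows that the value $t_0$ with $\beta=0$ is good. Suppose $t\in[t_0,1)$ is good, and put $u=1-t$. Then
$$\beta=\tfrac12-(2+1/\nu)u\ge0,\qquad\iota=\min\{u/\nu,1-a\},\qquad0<\beta':=\beta+\iota\le\tfrac12-2u.$$

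By Lemma A.6 on dyadic blocks, $\sum R_k$ converges and $|\sum_{k\ge j}R_k|\le j^{-\beta'+o(1)}$. By (2), the sequence $q_j+\sum_{k\ge j}R_k$ is eventually nonincreasing. It is bounded below, so $q_j$ has a limit $q_\infty$, and
$$\frac12\sum_{k\ge j}\eta_kG_{k+1}^2\le q_j-q_\infty+j^{-\beta'+o(1)}.$$

Recall that $q_k=\mu_{k-1}^f(x_k)+\frac12\rho_{k-1}\|y_k\|^2$. Combine Lemmas A.8 and A.4(b), inequalities (3) and (4), and the bound $z\le k^{-1/2}+k^{1/2}z^2$ for $z=\|c(x_k)\|$ and $z=\sqrt{e_k}$. This gives
$$\operatorname{dist}(q_k,\mathcal V)\le k^{o(1)}\big(G_k^2+v_k+ke_kv_k+k^{1/2}e_k+k^{-1/2}\big).$$
By (6) and Proposition 5.3, the averages of these five terms over $K/2\le k\le K$ decay with exponents
$$1+\beta-a,\qquad\theta t,\qquad(1+\theta)t-1,\qquad t-\tfrac12,\qquad\tfrac12.$$
The first is at least $\beta'$ because $\iota\le1-a$. The others are at least $\frac12-\frac32u\ge\beta'$ because $\theta>\frac12$. So some $j\in[K/2,K]$ has $\operatorname{dist}(q_j,\mathcal V)\le K^{-\beta'+o(1)}$.

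As $\mathcal V$ is finite, it follows that $q_\infty\in\mathcal V$, and that this distance equals $|q_j-q_\infty|$ for large $j$. Therefore
$$\sum_{k\ge K}\eta_kG_{k+1}^2\le K^{-\beta'+o(1)}.$$
Summing dyadically in (6), we find that $t+\iota/(2+1/\nu)$ is good.

Iterating this step produces good values increasing to $1$. As $t\uparrow1$, the exponents listed in Appendix A.4 for the three terms of (4) all tend to $\theta$. In (3), the average of $e_k$ is at most $K^{-t+o(1)}$, and $\sum_{k\le K}k^{-1}(1+G_k^2)=K^{o(1)}$ by (6). This proves both bounds. ∎

### A.6 Proof of Theorem 5.8

Condition on $c$, the data and the algorithm's internal randomness. Let $\Sigma$ be the posterior covariance operator of $f$, and use the spectral feature map of Appendix A.4. For a unit vector $u$ and $T>0$, put
$$\psi(\omega)=\operatorname{sign}\langle\omega,u\rangle\,\mathbf 1\{|\langle\omega,u\rangle|>T\},\qquad\pi_T=\mathbb E\psi^2,$$
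$$g=\psi(\omega)\big(-\sin\langle\omega,\hat x\rangle,\ \cos\langle\omega,\hat x\rangle\big)\in\mathcal H.$$
Then $\|g\|^2=\pi_T$ and $\langle g,\partial_u\phi(\hat x)\rangle\ge T\pi_T$. Also $|\langle g,\phi(z)\rangle|\le\pi_T$ for every $z$. By Cauchy–Schwarz, whatever the $n$ query points,
$$\langle\partial_u\phi(\hat x),\Sigma\,\partial_u\phi(\hat x)\rangle\ge\frac{\langle g,\partial_u\phi(\hat x)\rangle^2}{\langle g,\Sigma^{-1}g\rangle}\ge\frac{T^2}{\pi_T^{-1}+n\sigma^{-2}}\ge c_0n^{-\theta}.\tag{8}$$
In the last step, take $T=n^{1/(2\nu)}$ for the Matérn kernel, so that $\pi_T$ is of order $1/n$. Take $T=1$ for the RBF kernel.

If the smallest face containing $\hat x$ has dimension greater than $m$, choose $u$ parallel to that face with $\nabla c(\hat x)u=0$. Then $r_s(\hat x,\lambda)\ge(\partial_uf(\hat x))^2$ for all $\lambda$. This derivative is conditionally Gaussian, with variance at least $c_0n^{-\theta}$ by (8). Bounding its density proves the first claim.

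For the second claim, let $\mathcal X$ contain the closed ball of radius $r$ about $x_0$, and let $M$ be an $m\times d$ matrix with orthonormal rows. Consider the event that $(f,c)$ is within $\varepsilon_0$ of $(\|x-x_0\|^2,\,M(x-x_0))$ in $C^1(\mathcal X)$. Both kernels have positive spectral density, so their priors have full support and this event has positive probability. For any vector $h$ and any $x,z\in\mathcal X$,
$$\operatorname{dist}(h,-N_{\mathcal X}(x))\ge\langle h,x-z\rangle/\operatorname{diam}\mathcal X .$$

If $c(x)\ne0$, take $z=x_0-rM^\top c(x)/\|c(x)\|$. Then
$$\langle\nabla c(x)^\top c(x),x-z\rangle\ge(r-O(\varepsilon_0))\|c(x)\|.$$
For small $\varepsilon_0$, this gives regularity throughout $\mathcal X$.

If $x\in\partial\mathcal X$ and $\|c(x)\|\le\varepsilon_0$, take $z=x_0+\nabla c(x)^+\nabla c(x)(x-x_0)$, where $^+$ denotes the pseudoinverse. Then $\|z-x_0\|=O(\varepsilon_0)$ and $\nabla c(x)(x-z)=0$. So for every $\lambda$,
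$$\langle\nabla f(x)+\nabla c(x)^\top\lambda,\,x-z\rangle\ge2r^2-O(\varepsilon_0).$$
For small $\varepsilon_0$, the sum $r_s+r_f$ is therefore bounded away from zero on $\partial\mathcal X$, which contains every face of dimension at most $m<d$. ∎
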